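# Rational Agreement with Crash or Byzantine Faults: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranchal-Pedrosa and Gramoli relate two models of partially synchronous consensus in which rational players profit from a fork: one with Byzantine faults and one with crash faults. We give short, self-contained proofs of their main results, for $1\le t<n$ faults and any slack $\epsilon$ smaller than the profit from a fork.

First, no $\epsilon$-$(k,t)$-crash-robust protocol exists if $k+2t\ge n$. Second, if one exists and $k\ge t$, then a $(k-t,t)$-robust protocol exists. Neither proof needs cryptography or a hypothesis about baiting.

Third, an $\epsilon$-$(k,t)$-robust protocol is itself $\epsilon$-$(k+t,t)$-crash-robust if it is deterministic, if its forks are unlikely enough, or if runs in which only some correct players decide are not penalized. Without any such condition this third statement is false, and we give a counterexample.

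## 1 Introduction

Participants in a blockchain may gain from a fork, because it lets them spend the same assets twice. A consensus protocol should therefore withstand selfish coalitions as well as faults. It is called $(k,t)$-*robust* if $k$ rational players cannot gain by deviating in the presence of $t$ Byzantine players. It is $(k,t)$-*crash-robust* if the same holds when the $t$ faulty players can only crash.

Ranchal-Pedrosa and Gramoli [13] give an impossibility result for crash-robustness and relate the two notions in both directions. Their longest argument goes from crash to Byzantine faults. It lists six kinds of deviation and modifies the given protocol to handle each, using signatures, relaying and the exclusion of equivocators. For the other direction they reason about the number of participants a protocol needs in order to decide. Both arguments are written out for special cases, and the general theorems are obtained by analogy.

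**Our result.** We prove the three statements below, numbered as in [13]. We assume that $1\le t<n$ and that $\epsilon$ is smaller than the profit from a fork.

- **Theorem 3.2.** If $k+2t\ge n$, no protocol is $\epsilon$-$(k,t)$-crash-robust.
- **Theorem 4.2.** An $\epsilon$-$(k,t)$-robust protocol is $\epsilon$-$(k+t,t)$-crash-robust, with the proviso below.
- **Theorem 4.5.** If $k\ge t$ and an $\epsilon$-$(k,t)$-crash-robust protocol exists, then a $0$-$(k-t,t)$-robust protocol exists.

The main simplification is that Theorem 4.5 needs no transformation of protocols. Its hypothesis gives $n>k+2t$, and then one fixed protocol works. That protocol consists of four rules on top of a vote-and-echo primitive, and its analysis never asks how a player deviates. This also removes two hypotheses of [13]: cryptography and the absence of baiting. Theorem 4.2 needs no counting, since the scheduler can imitate a crash by a delay.

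The proviso concerns runs in which some correct players decide a common value and the others never decide. If such runs are paid as agreements, Theorem 4.2 holds for every protocol. If they are penalized, it holds for deterministic protocols and for protocols that fork rarely enough, but it is false for randomized protocols in general (Proposition 4.7). In either case, each kind of protocol *exists* exactly when $n>k+3t$ (Corollary 4.6).

### 1.1 Related work

Robustness is due to Abraham et al. [1]. Our impossibility proof is the partition argument of Dwork et al. [5], also used in [13, 14], written out for randomized protocols. That a crashed player looks like a slow one is a classical observation [7].

Separate thresholds for safety and liveness were studied by Malkhi et al. [11], Hirt et al. [8], and Momose and Ren [12]. The closest successor to [13] is Basilic [14], which attains the corresponding bound in a model without utilities. It uses signatures, $n$ reliable broadcasts, $n$ binary consensus instances and thresholds that change during the run. One could approach Theorem 4.5 by citing such a protocol, or by adding the confirmation round of Civit et al. [4] to a classical one. Either route leaves the construction to a citation, whereas we prove everything we use.

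The design of our protocol is borrowed. Its round structure is that of Fackler et al. [6] and of Chan and Pass's Simplex [3]; see [10, 15, 16] for signature-free relatives. Its voting primitive is Bracha's [2], with thresholds shifted as in [8]. Since we need only one decision, we replace parent pointers and chains by one non-recursive predicate, in the spirit of Lamport's safe values [9]. Agreement then follows without induction.

### 1.2 Roadmap

Section 2 fixes the model and Section 3 proves the impossibility. Sections 4.1 and 4.2 prove the two directions of the relation. Section 4.3, on which those proofs do not depend, examines the hypotheses. Section 5 concludes.

## 2 Preliminaries

We work in the model of [13]. Players $0,\dots,n-1$ communicate over private authenticated channels. At each time step, a scheduler with complete information picks a player and delivers some of its pending messages, and that player moves. Every player is picked infinitely often. Every message is delivered within $\Delta$ steps, for a bound $\Delta$ known only to the scheduler. Players can count their own moves but have no global clock. Messages and computation are free.

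**Strategies.** A protocol $\sigma$ prescribes a possibly randomized strategy to each player. A *play* fixes the inputs, the players' actual strategies and the scheduler. It determines a random *run*.

**Failure model.** Byzantine players and members of a deviating coalition are *deviators*, and may use any strategies. The other players are *followers*. A follower obeys $\sigma$ unless it *crashes*, which means that it stops for good, possibly omitting some messages of its last move. The moment of a crash may depend on the player's local state. A follower that never crashes is *correct*.

**Consensus.** Inputs come from a set of values that contains $0$ and $1$. A run *solves consensus* if:

- no two correct players decide differently (*agreement*);
- every value they decide was proposed by some player (*validity*);
- they all decide (*termination*).

A player that obeys $\sigma$, even if only until it crashes, proposes only its input. A player that disobeys may propose any value.

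**Rational players.** Fix $g>a>0$ and $c>0$. Each member of a deviating coalition receives the payoff $u$ given by the following table.

| Decisions of the correct players | $u$ |
|---|---|
| two decide differently (a *fork*) | $g$ |
| all decide the same value | $a$ |
| some but not all decide, on the same value | $b$ |
| none decides | $-c$ |

The third row satisfies agreement, which [13] rewards, and violates termination, which [13] penalizes. We therefore allow any $b\in[-c,a]$. A rational player that obeys $\sigma$ receives $a$ if consensus is solved, and a payoff in $[-c,a]$ otherwise.

**Robustness.** As in [13, Section 3], robustness includes immunity to the faulty players alone.

**Definition 2.1.** A protocol $\sigma$ is *$\epsilon$-$(k,t)$-robust* if the following hold for all inputs, all schedulers, and all strategies of any set $T$ of at most $t$ Byzantine players.

- **(R1)** If all players outside $T$ obey $\sigma$, consensus is solved with probability 1.
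- **(R2)** No nonempty coalition of at most $k$ players outside $T$ has a joint deviation that raises the expected payoff of each member by more than $\epsilon$.

It is *$\epsilon$-$(k,t)$-crash-robust* if the same holds when the players of $T$ can only crash.

By (R1), obeying pays $a$. So (R2) says that a deviating coalition has $\mathbb E[u]\le a+\epsilon$.

From now on, $1\le t<n$ and $0\le\epsilon<g-a$. These conditions exclude degenerate cases. If $\epsilon\ge g-a$, then (R2) is vacuous. If $t=0$, the two notions coincide, and waiting for $n$ matching confirmations prevents every fork.

**Baiting.** A baiting strategy rewards a member for betraying its coalition. Condition (R2), like its counterpart in [13], covers all joint deviations, including those in which nobody betrays. This is why we never need to assume that baiting is absent. Section 4.3 returns to rewards.

## 3 Impossibility result

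A group that must decide without hearing from $t$ players can be misled by a coalition that plays on both sides.

**Lemma 3.1.** *Let $\sigma$ satisfy (R1) for $t$ crashes, and let $\eta>0$. Some crash-free play with $\max(0,n-2t)$ deviators forks with probability at least $1-2\eta$.*

*Proof.* Partition the players into $A_0$, $A_1$ and $D$, with $1\le|A_0|,|A_1|\le t$ and $|D|=\max(0,n-2t)$.

For $x\in\{0,1\}$, let $W_x$ be the play in which all inputs are $x$, the players of $A_{1-x}$ crash at the start, and all others obey $\sigma$. Its scheduler is round-robin and delivers all pending messages. By (R1) there is a time $L$ such that, in each $W_x$, the players of $A_x$ decide $x$ by time $L$ with probability at least $1-\eta$.

Now consider a crash-free play in which each $A_x$ has input $x$ and obeys $\sigma$. Each member of $D$ runs two copies of its prescribed strategy. Copy $x$ has input $x$ and communicates only with $A_x$ and with the copies numbered $x$. The scheduler is as before, except that it holds messages between $A_0$ and $A_1$ until time $L$. All delays are at most $L+n$.

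Up to time $L$, the view of $A_x$ has the same distribution as in $W_x$. By the union bound, $A_0$ decides $0$ and $A_1$ decides $1$ with probability at least $1-2\eta$. ∎

**Theorem 3.2.** *If $k+2t\ge n$, no protocol is $\epsilon$-$(k,t)$-crash-robust.*

*Proof.* Apply Lemma 3.1 to such a protocol and let $\eta\to0$. If there are no deviators, the fork contradicts (R1). Otherwise there are $n-2t\le k$ of them, and their expected payoff tends to $g>a+\epsilon$. This contradicts (R2). ∎

## 4 Relating crash and Byzantine players

### 4.1 From Byzantine to crash players

We first show that crashes produce no decision that delays could not produce.

**Lemma 4.1.** *Let $\rho$ be the run of a play with any number of crashes. There are crash-free plays with the same deviators, whose runs $\rho_1,\rho_2,\dots$ can be coupled with $\rho$ so that every decision of a correct player in $\rho$ is also made in $\rho_L$ for all large $L$.*

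*Proof.* Keep the inputs, the coins and the deviators' strategies, but let nobody crash. The scheduler of $\rho_L$ imitates the first $L$ steps of the original scheduler. Having complete information, it can evaluate the crash strategies itself. It skips the turns of players that would have crashed, and holds back the messages their last moves would have omitted. After these steps it runs round-robin and delivers everything, so all delays are at most $L+n$.

During the imitation, every player that has not crashed in $\rho$ has the same view in both runs. A decision made at time $e$ in $\rho$ is therefore made in $\rho_L$ for all $L\ge e$. ∎

**Theorem 4.2.** *Let $\sigma$ be $\epsilon$-$(k,t)$-robust. Then $\sigma$ is $\epsilon$-$(k+t,t)$-crash-robust in each of the following cases:*

1. *$b=a$;*
2. *every crash-free play with at most $k+t$ deviators forks with probability at most $\epsilon/(g-a)$;*
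3. *$\sigma$ is deterministic.*

Case 2 corresponds to the role of $\epsilon$ in [13], where it accounts for the chance of breaking the cryptography.

*Proof.* Crashing is a Byzantine strategy, so (R1) carries over. For (R2), fix a coalition $D$ with $1\le|D|\le k+t$. Every crash-free play with deviators $D$ satisfies
$$\mathbb E[u]\le a+\epsilon. \tag{1}$$
If $|D|\le t$, this follows from (R1). Otherwise, call $t$ members Byzantine and the rest rational, and apply (R2).

Let $\hat u\ge u$ be the payoff obtained by replacing $b$ with $a$. Then (1) also holds for $\hat u$:

- In case 1, $\hat u=u$.
- In case 2, $\mathbb E[\hat u]\le a+(g-a)\Pr[\text{fork}]\le a+\epsilon$.
- In case 3, no such play forks, so $\hat u\le a$. Otherwise $D$ and the scheduler could replay the finitely many moves leading to a fork and obtain $g$ with certainty, contrary to (1).

Now take a play with deviators $D$ and with crashes, and apply Lemma 4.1 to its run $\rho$. The payoff $\hat u$ is a bounded nondecreasing function of the number of distinct values decided by correct players. Hence $\hat u(\rho)\le\liminf_L\hat u(\rho_L)$, and Fatou's lemma gives
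$$\mathbb E[u(\rho)]\le\mathbb E[\hat u(\rho)]\le\liminf_L\mathbb E[\hat u(\rho_L)]\le a+\epsilon. \qquad ∎$$

### 4.2 From crash to Byzantine players

We describe a protocol $\Pi$ that depends only on $n$ and $t$. Every message is sent to all players, including the sender. At each move, a player applies every enabled rule, and it never sends the same message twice.

**Ballots.** In a ballot $B$, each player *votes* at most once. A player *echoes* $x$ when it has votes for $x$ from $n-t$ players, or echoes of $x$ from $n-2t$ players. It *learns* $B=x$ when it has echoes of $x$ from $n-t$ players.

**Lemma 4.3.** *Suppose that fewer than $n-2t$ players deviate.*

*(a) If a follower learns $B=x$, then some follower voted $x$ in $B$, and no follower learns a different result for $B$.*

*(b) Suppose also that at least $n-t$ players are correct. If, by time $e$, some follower has learned $B=x$ or all correct players have voted $x$, then all correct players learn $B=x$ by time $e+2\Delta$.*

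*Proof.* (a) Any $n-2t$ players include a follower. So some follower echoed $x$, and the first to do so had $n-t$ votes for $x$, including a follower's. A second result would likewise have $n-t$ voters. The two sets of voters would share $n-2t$ players, hence a follower, but followers vote only once.

(b) In the first case, at least $n-2t$ of the $n-t$ echoes came from correct players. In the second, at least $n-t$ correct players voted $x$. Either way, all correct players echo $x$ by time $e+\Delta$ and learn it by time $e+2\Delta$. ∎

**The protocol.** Round $r\ge1$ has a *leader*, player $r\bmod n$, and two ballots $P_r$ and $F_r$. Let $\bot$ be a symbol that is not a value.

> A value $v$ is **$r$-open** for a player if, for every round $s<r$, that player has learned $P_s=v$ or $F_s=\bot$.

A player *reaches* round $r$ at its first move at which some value is $r$-open for it. In particular, it reaches round 1 at its first move. Each player applies the following rules for all rounds concurrently, and continues after deciding.

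1. On reaching round $r$ as its leader, propose an $r$-open value, choosing your input if it is $r$-open.
2. Vote $v$ in $P_r$ once the leader of $r$ has proposed $v$ to you for round $r$ and $v$ is $r$-open.
3. Vote $v$ in $F_r$ on learning $P_r=v$, or vote $\bot$ after making $r$ further moves since reaching round $r$, whichever comes first.
4. On first learning $F_r=v$ for some $r$ and some $v\ne\bot$, decide $v$.

**Lemma 4.4.** *If fewer than $n-2t$ players deviate, then $\Pi$ satisfies agreement and validity. If moreover at least $n-t$ players are correct, it satisfies termination.*

*Proof.* By Lemma 4.3(a) and the rules, if a follower learns $F_r=v\ne\bot$, then some follower learned $P_r=v$. Likewise, if a follower learns $P_r=v$, then the leader of $r$ proposed $v$, and $v$ was $r$-open for some follower.

*Agreement.* Suppose that followers learn $F_r=v$ and $F_{r'}=w$, with $r\le r'$ and $v,w\ne\bot$. If $r=r'$, then $v=w$ by Lemma 4.3(a). Otherwise $w$ was $r'$-open for some follower, which had therefore learned $P_r=w$ or $F_r=\bot$. Both of these ballots have the unique result $v$, so $w=v$.

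*Validity.* Let $v$ be decided, and let $r$ be the least round whose leader proposes $v$. If this leader is a deviator, we are done. Otherwise $v$ was $r$-open for it, and by minimality it had not learned $P_s=v$ for any $s<r$. So it had learned $F_s=\bot$ for all $s<r$. Its input was then $r$-open, and $v$ is that input.

*Termination.* By Lemma 4.3(b), a value that is $r$-open for one follower is $r$-open for all correct players at most $2\Delta$ steps later.

We show by induction that all correct players reach every round. Suppose they all reach $r$. If some follower learns $P_r=v$, then all correct players eventually learn this and find $v$ to be $r$-open. So $v$ becomes $(r+1)$-open for them. Otherwise they all vote $\bot$ in $F_r$ and learn $F_r=\bot$. Their $r$-open values then become $(r+1)$-open.

Choose a round $r>6\Delta$ with a correct leader, and let $e$ be the first time a correct player reaches it.

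- By time $e+2\Delta$, the leader has reached $r$ and proposed some $v$.
- By time $e+4\Delta$, every correct player has received $v$, found it $r$-open, and voted for it in $P_r$.
- By time $e+6\Delta$, every correct player has learned $P_r=v$.

No correct player votes $\bot$ in $F_r$ before time $e+r>e+6\Delta$. So they all vote $v$ in $F_r$, learn $F_r=v$, and decide. ∎

**Theorem 4.5.** *Let $k\ge t$. If some protocol is $\epsilon$-$(k,t)$-crash-robust, then $\Pi$, which is deterministic and uses no cryptography, is $0$-$(k-t,t)$-robust.*

*Proof.* Theorem 3.2 gives $t\le k<n-2t$. So Lemma 4.4 gives (R1) for $t$ Byzantine players. Together with $k-t$ rational players, they make at most $k$ deviators. By Lemma 4.4 these cannot cause a fork, so no deviation pays more than $a$. ∎

Lemma 4.4 and Theorem 4.7 of [13] follow in the same way, again without cryptography. Indeed, when $n>k+2t$, protocol $\Pi$ solves consensus with $\min(k,t)$ Byzantine players and $t-\min(k,t)$ crashes.

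**Corollary 4.6.** *For every $b\in[-c,a]$ and $k\ge0$, the following are equivalent:*

*(i) an $\epsilon$-$(k,t)$-robust protocol exists;*

*(ii) an $\epsilon$-$(k+t,t)$-crash-robust protocol exists;*

*(iii) $n>k+3t$.*

*Proof.* Under (iii), Lemma 4.4 shows that $\Pi$ has both properties. Theorem 3.2 shows that (ii) implies (iii). If (i) holds and $n\le k+3t$, Lemma 3.1 gives forks with probability tending to 1, using at most $k+t$ deviators. This contradicts (R1) if there are at most $t$ deviators, and (R2) otherwise. ∎

### 4.3 On the hypotheses

The case distinction in Theorem 4.2 cannot simply be dropped. A randomized protocol may deter forks by threatening that one player will not decide, and the threat disappears if that player crashes.

**Proposition 4.7.** *Let $b<a$, $n=5$ and $p=(a-b)/(g-b)$. Some $0$-$(1,1)$-robust protocol is not $\epsilon$-$(2,1)$-crash-robust for any $\epsilon<p(g-a)$.*

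*Proof.* Run $\Pi$ with $t=1$ and one exception. If, at its first move, player 2 receives the special message "bet" from both players 0 and 1, it stays silent forever and tosses a coin. On heads, which has probability $p$, it decides its input. On tails, it never decides. Followers never send "bet".

One Byzantine player cannot trigger the exception, so (R1) holds. Two deviators that do not trigger it receive at most $a$, by Lemma 4.4. If they trigger it, they are players 0 and 1, and player 2 is correct. Its silence looks like a crash in $\Pi$, so tails gives neither a fork nor termination. The deviators therefore expect at most $pg+(1-p)b=a$, and (R2) holds.

In the crash model, give player 2 input 1 and all others input 0, and use the round-robin scheduler. Players 0 and 1 send "bet" at once and otherwise obey $\Pi$. Player 2 crashes exactly when its coin shows tails. Players 3 and 4 see a run of $\Pi$ in which all inputs are 0 and player 2 crashed at the start, so they decide 0. Heads now pays $g$ and tails pays $a$, for an expected gain of $p(g-a)$. ∎

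**Imperfect immunity.** Suppose that (R1) is required only with probability $1-\delta$, as is natural when cryptography may fail. The bound in Lemma 3.1 becomes $1-2\delta-2\eta$. Theorems 3.2 and 4.5 then hold whenever $\delta<1/3$ and $\epsilon+2\delta(g+c)<g-a$.

In cases 1 and 2 of Theorem 4.2, the bound (1) rises by at most $\delta(g-a)$, and the payoff for obeying falls by at most $\delta(a+c)$. The conclusion then holds with slack $\epsilon+\delta(g+c)$.

**Rewards and fines.** Theorems 3.2 and 4.5 use only three facts about the payoffs of the given protocol: they are bounded, obeying pays $a$, and a successful fork pays $g$. So they also apply when that protocol rewards baiters.

For $k\ge1$, the argument of Theorem 4.2 extends to any bounded individual payoffs $u_i$ for which obeying pays $a$ and late players cannot lower a payoff, meaning that $u_i(\rho)\le\liminf_L u_i(\rho_L)$. Indeed, suppose every member of $D$ expected more than $a+\epsilon$ in $\rho$. By Fatou's lemma, they all would in some $\rho_L$. Calling $\min(k,|D|)$ of them rational and the rest Byzantine contradicts (R2).

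We make no claim about Theorem 4.6 of [13], which concerns that paper's particular transformation of protocols with baiting.

## 5 Conclusion & Future Work

For $1\le t<n$ and $\epsilon<g-a$, tolerating $k$ rational and $t$ Byzantine players is possible exactly when tolerating $k+t$ rational and $t$ crash players is possible. A partition argument shows that both tasks need $n>k+3t$, and one protocol without cryptography then achieves both. In the three cases of Theorem 4.2, a given robust protocol also carries over to the crash model unchanged.

It remains to characterize the randomized protocols that carry over when partial termination is penalized.
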